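# Complexity of weight noise determines memory in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory of a random linear recurrent network with $N$ nodes is analyzed when a stationary noise modulates its recurrent weights. It is governed by the number of patterns the noise can form, which the power spectrum does not determine. Three results are proved. First, the memory capacity is of order $N$ if and only if the noise is periodic. A sinusoid of typical frequency and arbitrarily small fixed amplitude reduces it to order $\sqrt N$. Second, for a class of aperiodic two-valued noises, the memory function drops from one to zero at the length where the cumulative number of noise words reaches $N$, whatever the noise intensity. Third, under independent noise the capacity is logarithmic, with an explicit constant. For example, the Rudin–Shapiro sequence and coin tossing have the same flat spectrum, but leave capacities $\sqrt N/2$ and a multiple of $\log N$.

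**Keywords:** weight noise, memory, RNN, subword complexity, random matrices.

*Introduction.*—The couplings of a physical or biological network are rarely constant. Synaptic strengths fluctuate, and the parameters of a device follow its temperature and power supply. A network used for computation must retain its inputs while such fluctuations act on them.

The retention of inputs in a recurrent neural network (RNN) is measured by the memory function (MF) and by its sum over delays, the memory capacity (MC) [1,2]. A noiseless stable linear RNN with $N$ nodes and generic weights has MC equal to $N$ [1,3,4]. Independent noise added to the state lowers this value [1,5].

Guan, Kubota, Kuniyoshi, and Nakajima [6] studied correlated noise added to the input. In their large-network limit, the loss of memory is fixed by the power spectral density (PSD). They explain the loss by counting the linearly independent time series among the delayed copies of the noise. A sinusoid generates two such series, so it costs at most two units of MC at any intensity. This suggests a question: if the same noise acts on the recurrent weights, what must be counted, and is a sinusoid still harmless?

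In this paper, we show that one must count the linearly independent *products* of delayed copies of the noise. For a two-valued noise, this count is the subword complexity of symbolic dynamics. Time-dependent terms in the state are known to take up processing capacity [7], and expansions in noncommuting words are standard for bilinear systems and random reservoirs [8,9]. We know of no earlier result that determines the growth of the MC from the complexity of the noise.

*Methods.*—We study the RNN
$$
x_t=W_tx_{t-1}+wu_t,\qquad W_t=\rho A_0+\sigma v_tA_1. \tag{1}
$$
The entries of $A_0,A_1\in\mathbb R^{N\times N}$ and $w\in\mathbb R^N$ are independent $\mathcal N(0,1/N)$ variables, drawn once. The input $u_t$ is independent and identically distributed (i.i.d.), with mean zero and variance one. The noise $v_t\in[-1,1]$ is stationary, ergodic, and independent of the input. The law of the noise and the parameters $\rho,\sigma>0$ are fixed as $N\to\infty$, with
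$$
\gamma:=\sqrt{\rho^2+\sigma^2}<1 .
$$

Brackets $\langle\cdot\rangle$ denote averages over input and noise, or equivalently over time. The symbols $\mathbb P$ and $\mathbb E$ refer to $A_0,A_1,w$, and "w.h.p." means with probability tending to one. The network is stable w.h.p. (Sec. 1 of the Supplementary material). Its MF and MC are
$$
M_\tau=1-\min_{y\in\mathbb R^N}\big\langle (y^\top x_t-u_{t-\tau})^2\big\rangle,\qquad M_{\rm sum}=\sum_{\tau\ge0}M_\tau .
$$

For $I\subset\{0,\dots,\tau-1\}$, put $v_I=\prod_{i\in I}v_{-i}$, with $v_\emptyset=1$. We define the correlation matrix of these products and the *complexity* of the noise by
$$
C_\tau=\big(\langle v_Iv_J\rangle\big)_{I,J},\qquad p(\tau)=\operatorname{rank}C_\tau .
$$
The function $p$ is nondecreasing, and $1\le p(\tau)\le2^\tau$. When $v_t=\pm1$, call a word *admissible* if $(v_0,v_{-1},\dots)$ begins with it with positive probability. The products $v_I$ then span all functions of the window, so $p(\tau)$ is the number of admissible words of length $\tau$. Finally, set
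$$
Q(\ell)=\sum_{\tau<\ell}p(\tau),\qquad L_N=\max\{\ell:Q(\ell)\le N\}. \tag{2}
$$

*Results.*—An input injected $\tau$ steps ago lies somewhere in a space of dimension up to $p(\tau)$, at a position set by the intervening noise. A fixed readout must treat all these positions correctly, which imposes $p(\tau)$ linear conditions. Its $N$ coefficients are used up at delay $L_N$. The following theorems make this count precise.

First, we consider general noise.

**Theorem 1.**

(a) *For every noise, $M_{\rm sum}\ge cL_N$ w.h.p., where $c>0$ depends only on $\rho,\sigma$.*

(b) *Suppose that, for some $\lambda>0$ and all $\tau$, the nonzero eigenvalues of $C_\tau$ are at least $\lambda^\tau$. Then $M_{\rm sum}\le CL_N$ w.h.p., for a constant $C$.*

(c) *If the noise is a random shift of a periodic sequence, then $M_{\rm sum}$ is of order $N$ w.h.p. For every other noise, $M_{\rm sum}/N\to0$ in probability.*

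The proof is in Sec. 3 of the Supplementary material. A sinusoid of typical frequency has $p(\tau)=2\tau$ and satisfies (b). The noise that costs two units in Ref. [6] therefore leaves only order $\sqrt N$ units when it acts on the weights.

Second, we locate the loss of memory exactly for two-valued noise.

**Theorem 2.** *Let $v_t=\pm1$, and assume that*

(i) *for each $k\ge1$, only finitely many admissible words have period $k$;*

(ii) *$p(\tau+1)/p(\tau)\to1$;*

(iii) *the least probability of an admissible word of length $\tau$ is $e^{-o(\tau)}$.*

*Then for each $\eta\in(0,1)$ there is $c>0$ such that, w.h.p.,*
$$
\sum_{\tau\le(1-\eta)L_N}(1-M_\tau)+\sum_{\tau\ge(1+\eta)L_N}M_\tau\le e^{-cL_N}.
$$
*In particular, $M_{\rm sum}/L_N\to1$ in probability.*

Neither $\rho$ nor the intensity $\sigma$ enters $L_N$. Condition (i) forces $p(\tau)\ge\tau+1$ by the Morse–Hedlund theorem [10]. Hence every noise in this class leaves at most $(1+o(1))\sqrt{2N}$ units, and Sturmian noise attains the bound.

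Counting dimensions does not prove Theorem 2, because inputs older than $L_N$ are only exponentially small. The $N$ linear conditions must be solved with a loss of $e^{o(L_N)}$. The main step is a least singular value bound of this strength for words in two Gaussian matrices (Secs. 4 and 5 of the Supplementary material).

Third, we treat i.i.d. noise, for which the parameters do enter.

**Theorem 3.** *Let $v_t$ be i.i.d., with mean zero and positive variance. Let $\chi\in(0,1)$ solve $\rho^{2\chi}+(\sigma^2\langle v^2\rangle)^\chi=1$. Then, in probability,*
$$
\frac{M_{\rm sum}}{\log N}\longrightarrow\frac1{\chi\log\rho^{-2}} .
$$

The proof is in Sec. 6 of the Supplementary material.

Finally, the table applies the theorems to several noise models, whose hypotheses are checked in Sec. 7. The phase $\phi$ is uniform on $[0,1)$. The frequency $\vartheta\in(0,1)$ is irrational and not a Liouville number, as is almost every $\vartheta$. The symbol $\sim$ means that the ratio tends to one in probability, and $\asymp$ means equality up to constant factors w.h.p.

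| Noise | $p(\tau)$ for large $\tau$ | $M_{\rm sum}$ |
|---|---|---|
| Periodic | constant | $\asymp N$ |
| Sturmian, slope $\vartheta$ | $\tau+1$ | $\sim\sqrt{2N}$ |
| Square wave, $\operatorname{sgn}\cos2\pi(\vartheta t+\phi)$ | $2\tau$ | $\sim\sqrt N$ |
| Sinusoid, $\cos2\pi(\vartheta t+\phi)$ | $2\tau$ | $\asymp\sqrt N$ |
| Rudin–Shapiro | $8\tau-8$ | $\sim\sqrt N/2$ |
| Fair coin tossing | $2^\tau$ | $\sim\log N/(\chi\log\rho^{-2})$ |
| Any noise plus an independent, nonconstant i.i.d. term | $2^\tau$ | $\asymp\log N$ |

Rudin–Shapiro noise and coin tossing have the same PSD and the same one-time distribution. Thus no formula in terms of the PSD can give even the order of the MC under weight noise.

The scope of these results is limited in three ways. The lower bounds use readouts of large norm, as does the noiseless identity $M_{\rm sum}=N$ [4], so finite precision will lower measured values. The perturbation $A_1$ is dense and independent of $A_0$, and structured perturbations may behave differently. For the sinusoid, we obtain the order of the MC but not its constant.

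*Summary.*—We determined how noise in the recurrent weights limits the memory of a random linear RNN. Only periodic noise preserves a memory proportional to the network size. Under the conditions of Theorem 2, the memory length is obtained by counting noise words until their number reaches $N$. Under i.i.d. noise it is logarithmic. The sensitivity of a network to a noise source therefore depends strongly on whether that source enters through the input or through the couplings.

# Supplementary material

Below, $c$ and $C$ denote positive constants independent of $N$ and $\tau$. The orthogonal projection onto a space $E$ is $\Pi_E$.

## 1. State expansion and two bounds on the MF

Consider real polynomials in noncommuting variables $a_0,a_1$. Declare the monomials orthonormal, and write $f\cdot g$ and $|f|$ for the inner product and norm. Every polynomial decomposes uniquely as
$$
f=f(0)+a_0D_0f+a_1D_1f,\qquad |f|^2=f(0)^2+|D_0f|^2+|D_1f|^2 .
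$$
Call a subspace *hereditary* if it is invariant under $D_0$ and $D_1$. Define the random linear map
$$
Xf=f(A_0,A_1)w .
$$

The state is $x_0=\sum_{\tau\ge0} h_\tau u_{-\tau}$, where
$$
h_\tau=XV_\tau,\qquad V_\tau=(\rho a_0+\sigma v_0a_1)\cdots(\rho a_0+\sigma v_{-\tau+1}a_1).
$$
Let $K_\tau=\langle V_\tau V_\tau^\top\rangle$. Denote its range by $E_\tau$ and its least nonzero eigenvalue by $\kappa_\tau$. We have $K_\tau=\Delta C_\tau\Delta$ with $\Delta=\operatorname{diag}(\rho^{\tau-|I|}\sigma^{|I|})$, so $\dim E_\tau=p(\tau)$.

The space $E_\tau$ is the smallest one containing $V_\tau$ almost surely. Since $D_jV_\tau$ is a scalar multiple of a time shift of $V_{\tau-1}$, stationarity gives $D_jE_\tau\subset E_{\tau-1}$.

The error of a readout $y$ at delay $\tau$ is
$$
\sum_{i\ge0}\big\langle(y^\top h_i-\delta_{i\tau})^2\big\rangle. \tag{S1}
$$
Consequently,
$$
M_\tau=\langle h_\tau\rangle^\top\Sigma^{+}\langle h_\tau\rangle,\qquad \Sigma=\sum_{i\ge0}XK_iX^\top, \tag{S2}
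$$
where $+$ denotes the pseudoinverse. Since $\sum_\tau\langle h_\tau\rangle\langle h_\tau\rangle^\top\preceq\Sigma$, we have $M_{\rm sum}\le N$.

**Lemma 1.** *For each $\varepsilon>0$ there is $C$ such that, w.h.p., the following hold for all $\tau$: $|h_\tau|\le C(\gamma e^\varepsilon)^\tau$ for every noise path, and $|Xf|\le Ce^{\varepsilon\tau}$ for every monomial $f$ of degree $\tau$.*

*Proof.* We use strong convergence [11]: the norm of a fixed polynomial in $A_0,A_1$ converges in probability to its norm in two free circular elements. These can be realized as $l_j+(l_j')^*$, where $l_0,l_1,l_0',l_1'$ are isometries with orthogonal ranges.

Expand a product of $m$ linear combinations of these elements with unit coefficient vectors. A starred factor followed by an unstarred one gives zero. Only $m+1$ terms survive, each of norm at most one.

The corresponding matrix product is multilinear in the coefficient vectors, and the finitely many monomials have bounded norms w.h.p. A finite net therefore shows that, w.h.p., all such products of length $m$ have norm at most $m+2$, and all single factors have norm at most $3$. Choose $m$ with $m+2\le e^{\varepsilon m}$, split longer products into blocks, and use $|w|\le2$. ∎

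We always take $\gamma e^\varepsilon<1$ and work on this event. The series above then converge.

**Lemma 2.** (a) *If $|Xf|\ge\theta|f|$ on $\bigoplus_{i<\ell}E_i$, then for $\tau<\ell$,*
$$
1-M_\tau\le C\theta^{-2}\min(\rho^{-2\tau},\kappa_\tau^{-1})(\gamma e^\varepsilon)^{2\ell}.
$$
(b) *If $|Xf|\ge\theta|f|$ on an $N$-dimensional space $F$, and $\bigoplus_iK_i\succeq\kappa\Pi_F$, then for all $\tau$,*
$$
M_\tau\le C\kappa^{-1}\theta^{-2}(\gamma e^\varepsilon)^{2\tau}.
$$

*Proof.* (a) Let $r=\rho^{-\tau}\Pi_{E_\tau}a_0^\tau$. Then $|r|\le\rho^{-\tau}$, and $r\cdot V_\tau=1$ almost surely. Hence $r^\top K_\tau r=1$, which gives $|r|^2\le\kappa_\tau^{-1}$.

There is $y$ with $|y|\le|r|/\theta$ and $y^\top Xf=r\cdot f$ on $\bigoplus_{i<\ell}E_i$. For this $y$, the terms $i<\ell$ of (S1) vanish. Lemma 1 bounds the others.

(b) We have $\Sigma\succeq\kappa X\Pi_FX^\top\succeq\kappa\theta^2I$. Apply (S2) and Lemma 1. ∎

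## 2. Gaussian factorization

Let $G$ be an $N\times n$ matrix with independent $\mathcal N(0,1/N)$ entries. Let $s(G)$ be the smallest of its $\min(N,n)$ singular values, and let $G_k$ consist of its first $k$ columns. We use two standard estimates.

**(G1)** [12] With probability at least $1-2e^{-Nt^2/2}$,
$$
|1-\sqrt{n/N}|-t\le s(G)\le\|G\|\le1+\sqrt{n/N}+t .
$$

**(G2)** [13] If $n\le N$, $k=N-n+1$, and $t\ge1$, then
$$
\mathbb P\big(s(G)^{-1}>eNt/k\big)\le t^{-k}.
$$

The next lemma uses the method of revealing a Gaussian matrix one direction at a time [14].

**Lemma 3.** *Let $E$ be a deterministic hereditary space of dimension $n\le2N+1$. In a suitable deterministic orthonormal basis, $X|_E=GR$. Here $G=[g_1,\dots,g_n]$ is Gaussian as above, $R$ is upper triangular, and the $k$th column of $R$ is a function of $g_1,\dots,g_{k-1}$. Moreover,*
$$
|Rf|^2=f(0)^2+|XD_0f|^2+|XD_1f|^2\qquad(f\in E). \tag{S3}
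$$
*Suppose that $n\le N$, and let $n_j$ be the dimension of the elements of $E$ of degree less than $j$. Every $f\in E$ of degree less than $\ell$ satisfies*
$$
|f|\prod_{j=1}^{\ell}\min\big(1,s(G_{n_j})\big)\le|Xf|\le|f|\max(1,\|G\|)^\ell. \tag{S4}
$$
*In this case $R$ is almost surely invertible.*

*Proof.* Choose an orthonormal basis $f_1,\dots,f_n$ such that, for every $j$, its first $n_j$ elements span the elements of degree less than $j$. Then $D_0f_k$ and $D_1f_k$ lie in the span of $f_1,\dots,f_{k-1}$.

Put $B=[w,A_0,A_1]$ and $Jf=(f(0),XD_0f,XD_1f)\in\mathbb R^{2N+1}$, so that $Xf=BJf$. Apply Gram–Schmidt to write
$$
Jf_k=\sum_{i\le k}R_{ik}\psi_i
$$
with orthonormal $\psi_i$. If a residual vanishes, choose the new unit vector by a fixed measurable rule. Set $g_k=B\psi_k$. This gives $X|_E=GR$ and (S3).

By induction, $Xf_1,\dots,Xf_{k-1}$ are functions of $g_1,\dots,g_{k-1}$. So are $Jf_k$, $\psi_k$, and the $k$th column of $R$. Also by induction, given $g_1,\dots,g_{k-1}$, the restriction of $B$ to $\{\psi_1,\dots,\psi_{k-1}\}^\perp$ has independent $\mathcal N(0,1/N)$ entries in any orthonormal basis. Hence $g_k$ is a Gaussian vector independent of its predecessors.

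If $\deg f<j$, then $Rf$ is supported on the first $n_j$ coordinates. Thus $s(G_{n_j})|Rf|\le|Xf|\le\|G\|\,|Rf|$. Induction on $j$ using (S3) proves (S4). ∎

## 3. General noise

**Proof of Theorem 1(a).** Choose $\varepsilon,\delta>0$ with $\gamma e^{2\varepsilon}=\sqrt\gamma$ and $1-2\sqrt\delta=e^{-\varepsilon}$. Let $\ell=\lfloor\delta L_N\rfloor$. Since $p$ is nondecreasing, $Q(\ell)\le\delta N$.

By (G1) and (S4), w.h.p. $|Xf|\ge e^{-\varepsilon\ell}|f|$ on $\bigoplus_{i<\ell}E_i$. Lemma 2(a) gives $1-M_\tau\le C\rho^{-2\tau}\gamma^\ell$ for $\tau<\ell$. For small $c$, this tends to zero uniformly over $\tau\le2cL_N$. ∎

The upper bounds rest on the following lemma.

**Lemma 4.** *Let $E'_\tau\subset E_\tau$ be nonzero spaces of nondecreasing dimension. Assume that $D_jE'_\tau\subset E'_{\tau-1}$ and $K_\tau\succeq c\kappa^\tau\Pi_{E'_\tau}$, where $0<\kappa\le1$. Let $L$ be the largest integer with $\sum_{\tau<L}\dim E'_\tau\le N$. Then $M_{\rm sum}\le C'L$ w.h.p., where $C'$ depends only on $\kappa$ and $\gamma$.*

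*Proof.* Note that $L\le N<2^{L+1}$. Choose an $N$-dimensional space $F$ between $\bigoplus_{\tau<L}E'_\tau$ and $\bigoplus_{\tau\le L}E'_\tau$. It is hereditary, and in Lemma 3 it has $n_j\le Nj/L$ for $j\le L$.

By (G2) and a union bound, w.h.p. every $n\le N$ satisfies
$$
\log\frac1{s(G_n)}\le\log\frac{eN}{N-n+1}+\frac{2\log N}{N-n+1}.
$$
For large $N$, the sum of the right side over $n_1,\dots,n_{L+1}$ is at most
$$
\sum_{j<L}\left(\log\frac{eL}{L-j}+\frac{2L\log N}{N(L-j)}\right)+2\log(eN^3)\le10L .
$$
Thus $|Xf|\ge e^{-10L}|f|$ on $F$. Lemma 2(b), with $\gamma e^\varepsilon=\sqrt\gamma$, gives $M_\tau\le C\kappa^{-L}e^{20L}\gamma^\tau$. The sum over delays beyond a sufficiently large multiple of $L$ tends to zero. This multiple depends only on $\kappa$ and $\gamma$. ∎

**Proof of Theorem 1(b).** The nonzero eigenvalues of $K_\tau$ are those of $C_\tau^{1/2}\Delta^2C_\tau^{1/2}$. They are at least $(\lambda\min(\rho^2,\sigma^2))^\tau$. Apply Lemma 4 with $E'_\tau=E_\tau$. ∎

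**Proof of Theorem 1(c).** Periodic noise has bounded $p$, so the first claim follows from (a) and $M_{\rm sum}\le N$.

We next show that bounded $p$ implies periodicity. For a finite time interval $T$, let $\mathcal F_T$ be the span in $L^2$ of the products of distinct $v_t$ with $t\in T$. All sufficiently long intervals give the same dimension. Any two of them lie in a third, so they give the same space $\mathcal F$. Taking a long interval that avoids $t$ shows that $v_t\mathcal F\subset\mathcal F$.

Hence the finite-dimensional space $\mathcal F$ contains every polynomial in the noise. Polynomials separate sequences, so the law of the noise has finite support. By stationarity and ergodicity, this support is one periodic orbit.

Now suppose that $p$ is unbounded. Fix $m$ and put $k=p(m)$. The polynomial
$$
U_\tau=(\rho a_0+\sigma v_\tau a_1)\cdots(\rho a_0+\sigma v_1a_1)
$$
has the law of $V_\tau$. Therefore $\langle U_\tau^\top K_\tau^+U_\tau\rangle=p(\tau)\le2^\tau$, and $\sum_\tau3^{-\tau}U_\tau^\top K_\tau^+U_\tau$ is almost surely finite. Since also $U_\tau\in E_\tau$, almost every path satisfies
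$$
K_\tau\succeq c\,3^{-\tau}U_\tau U_\tau^\top\qquad\text{for all }\tau,
$$
with $c>0$ depending on the path.

Choose $k$ such paths whose polynomials $U_m^{(1)},\dots,U_m^{(k)}$ form a basis of $E_m$. Set $E'_\tau=E_\tau$ for $\tau<m$, and $E'_\tau=\operatorname{span}_iU_\tau^{(i)}$ for $\tau\ge m$. Then $D_jE'_\tau\subset E'_{\tau-1}$.

For $\tau\ge m$, the Gram matrix of the $U_\tau^{(i)}$ is the entrywise product of their Gram matrix at time $m$ with a positive semidefinite matrix whose diagonal entries are at least $\rho^{2(\tau-m)}$. By the Schur product theorem, it is at least $c\rho^{2\tau}I$. Hence $\dim E'_\tau=k$ and $K_\tau\succeq c(\rho^2/3)^\tau\Pi_{E'_\tau}$. After decreasing $c$, the last inequality also holds for $\tau<m$.

Lemma 4 gives $M_{\rm sum}\le C'(m+N/p(m))$ w.h.p., with $C'$ independent of $m$. Since $m$ is arbitrary, the claim follows. ∎

## 4. Negative moments

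A net argument for Theorem 2 needs much smaller failure probabilities than (G1) and (S4) provide. We obtain them from moments of order proportional to $N$. Write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The stopping times below follow the pattern of distribution-function inequalities for martingales [15].

**Lemma 5.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property for large $N$. Let $q=2\delta N$, and let $G$ be Gaussian with $n\le\delta N$ columns. Suppose that each coordinate $\zeta_k$ of $\zeta\in\mathbb R^n$ is a function of $g_1,\dots,g_{k-1}$. Then*
$$
Y=\big(\zeta^\top(G^\top G)^{-1}\zeta\big)^{1/2}\quad\text{and}\quad Z=|\zeta|
$$
*satisfy $\|Y\|_q\le e^\varepsilon\|Z\|_q$.*

*Proof.* Let $\mu_k^2$ be the norm of the principal submatrix of $(G^\top G)^{-1}$ on the indices $k,\dots,n$. By the Schur complement formula, $1/\mu_k$ is the least singular value of $[g_k,\dots,g_n]$ projected orthogonally to $g_1,\dots,g_{k-1}$. Thus $\mu_k$ is independent of $g_1,\dots,g_{k-1}$. Also $\mu_k\le\mu_1=1/s(G)$.

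Fix $\eta\in(0,1)$ and $\Lambda\ge4$ with $(1+\eta)\Lambda/(\Lambda-1)<e^\varepsilon$. Put $\xi_k=(\mu_k-1-\eta)_+$. For $j\in\mathbb Z$, on the event $Z>\Lambda^j$, let $k_j$ be the first $k$ with $\zeta_1^2+\dots+\zeta_k^2>\Lambda^{2j}$. The event $\{k_j=k\}$ is determined by $g_1,\dots,g_{k-1}$. Hence
$$
\mathbb E\big[\xi_{k_j}^{2q};\,Z>\Lambda^j\big]\le\mathbb E\xi_1^{2q}\;\mathbb P(Z>\Lambda^j). \tag{S5}
$$

Suppose that $\Lambda^i<Z\le\Lambda^{i+1}$. Split $\zeta$ into its part with indices at least $k_{i-1}$ and its parts with indices in $[k_j,k_{j+1})$, for $j\le i-2$. The latter have norms at most $\Lambda^{j+1}$. The triangle inequality gives
$$
Y\le Z\mu_{k_{i-1}}+\sum_{j\le i-2}\Lambda^{j+1}\mu_{k_j}
\le\frac{(1+\eta)\Lambda}{\Lambda-1}Z+\Lambda^2\sum_{j:\,\Lambda^j<Z}\Lambda^j\xi_{k_j}.
$$
The last sum is at most $2HZ^{1/2}$, where $H=\sup_{j:\Lambda^j<Z}\Lambda^{j/2}\xi_{k_j}$, with $H=0$ if $Z=0$. By (S5),
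$$
\mathbb EH^{2q}\le\mathbb E\xi_1^{2q}\sum_j\Lambda^{jq}\,\mathbb P(Z>\Lambda^j)\le2\,\mathbb E\xi_1^{2q}\;\mathbb EZ^q .
$$
The Cauchy–Schwarz inequality now yields
$$
\|Y\|_q\le\left(\frac{(1+\eta)\Lambda}{\Lambda-1}+4\Lambda^2\|\xi_1\|_{2q}\right)\|Z\|_q .
$$

It remains to make $\|\xi_1\|_{2q}$ small. For $\delta\le1/32$, integration of (G2) gives $\|\mu_1\|_{4q}\le4e$. If also $\sqrt\delta\le\eta/4$, then (G1) gives $\mathbb P(\mu_1>1+\eta)\le2e^{-N\eta^2/32}$. Therefore
$$
\|\xi_1\|_{2q}\le\|\mu_1\|_{4q}\,\mathbb P(\mu_1>1+\eta)^{1/(4q)}\le8e\exp\!\left(-\frac{\eta^2}{256\delta}\right).
$$
This tends to zero with $\delta$. ∎

**Lemma 6.** *Take $\varepsilon,\delta,q$ as in Lemma 5. Let $f$ be a deterministic polynomial of norm one and degree at most $d$. If $f$ lies in a hereditary space $E$ of dimension at most $\delta N$, then for all $t>0$,*
$$
\mathbb P(|Xf|\le t)\le\big(te^{\varepsilon(d+1)}\big)^{2\delta N}.
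$$

*Proof.* For any $f\in E$, define $\nu(f)=\sup_{0\ne g\in E}(f\cdot g)/|Xg|$. In the coordinates of Lemma 3,
$$
\nu(f)^2=\zeta^\top(G^\top G)^{-1}\zeta,\qquad\text{where }R^\top\zeta=f .
$$
Forward substitution shows that $\zeta_k$ is a function of $g_1,\dots,g_{k-1}$. For $g\in E$, (S3) gives
$$
f\cdot g=f(0)g(0)+\sum_jD_jf\cdot D_jg\le\Big(f(0)^2+\sum_j\nu(D_jf)^2\Big)^{1/2}|Rg| .
$$
Since $|\zeta|=\sup_g(f\cdot g)/|Rg|$, Lemma 5 and the triangle inequality in $L^{q/2}$ imply
$$
\|\nu(f)\|_q^2\le e^{2\varepsilon}\Big(f(0)^2+\sum_j\|\nu(D_jf)\|_q^2\Big).
$$
Induction on the degree gives $\|\nu(f)\|_q\le e^{\varepsilon(d+1)}|f|$ when $\deg f\le d$. If $|f|=1$, then $1/|Xf|\le\nu(f)$. Apply Markov's inequality. ∎

## 5. Two-valued noise

Assume (i)–(iii) of Theorem 2, and write $L=L_N$. Condition (ii) gives $p(\tau)=e^{o(\tau)}$ and, by the Stolz–Cesàro theorem, $Q(\ell+1)/Q(\ell)\to1$. Since $N<Q(L+1)$, we also have $\log N=o(L)$.

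Put $b_\pm=\rho a_0\pm\sigma a_1$, and $b_\alpha=b_{\alpha_1}\cdots b_{\alpha_\tau}$ for a word $\alpha$. The $b_\alpha$ with $\alpha$ admissible of length $\tau$ form a basis of $E_\tau$.

### A. Eigenvalues of the noise covariance

We use a generating-function argument from population recovery [16].

**Lemma 7.** *For each $\varepsilon>0$ there is $c>0$ such that $\kappa_\tau\ge c\gamma^{2\tau}e^{-\varepsilon\tau}$ for all $\tau$.*

*Proof.* The unit vectors $b_\pm/\gamma$ have inner product $z_0=(\rho^2-\sigma^2)/\gamma^2\in(-1,1)$. Let $f=\gamma^{-\tau}\sum_\alpha c_\alpha b_\alpha$, summed over admissible words of length $\tau$. Normalize so that $\max_\alpha|c_\alpha|=|c_\beta|=1$.

For complex $z$, consider the functional that equals $1$ on $b_{\beta_i}/\gamma$ and $z$ on $b_{-\beta_i}/\gamma$. Its squared norm is $1+|z-z_0|^2/(1-z_0^2)$. The tensor product of these functionals over $i$ sends $f$ to
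$$
\Phi(z)=\sum_\alpha c_\alpha z^{d(\alpha,\beta)},
$$
where $d$ is the Hamming distance.

We have $|\Phi(0)|=1$, and $|\Phi|\le p(\tau)$ on the unit disk. On a small closed disk about $z_0$, independent of $\tau$, we have $|\Phi|\le e^{\varepsilon\tau/4}|f|$. Let $h\in(0,1]$ be the harmonic measure of this small disk, seen from $0$ in the unit disk. Subharmonicity of $\log|\Phi|$ gives
$$
1\le p(\tau)^{1-h}\big(e^{\varepsilon\tau/4}|f|\big)^h .
$$
Since $\sum_\alpha c_\alpha^2\le p(\tau)$, the Gram matrix of the $\gamma^{-\tau}b_\alpha$ has least eigenvalue at least $e^{-\varepsilon\tau/2}p(\tau)^{-2/h}$. Finally, $K_\tau$ is the sum of the matrices $b_\alpha b_\alpha^\top$ weighted by the word probabilities. Apply (iii) and $p(\tau)=e^{o(\tau)}$. ∎

### B. The least singular value

Choose a deterministic $N$-dimensional space $F$ between $\bigoplus_{\tau<L}E_\tau$ and $\bigoplus_{\tau\le L}E_\tau$. It is hereditary.

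**Lemma 8.** *For each sufficiently small $\varepsilon>0$, w.h.p. $|Xf|\ge e^{-6\varepsilon L}|f|$ for all $f\in F$.*

*Proof.* We sort words by their first $m$ letters, control each class by Lemma 6, and separate the classes by Lemma 3.

*Step 1: each class is small.* Take $\delta$ from Lemma 5 and an integer $k\ge2/\delta$. By (i), choose $m\ge k$ such that no admissible word of length $m$ has a period less than $k$. For admissible $\alpha$ of length $m$, define
$$
\mathcal B_\alpha=\{\beta:\alpha\beta\text{ is admissible and has length at most }L\},\qquad S_\alpha=\operatorname{span}\{b_\beta:\beta\in\mathcal B_\alpha\}.
$$
For each $\beta\in\mathcal B_\alpha$ and $0\le i<k$, stationarity lets us extend $\alpha\beta$ by $i$ letters on the left to an admissible word. The resulting words are distinct. Indeed, a coincidence with different values of $i$ would place two copies of $\alpha$ less than $k$ positions apart, giving $\alpha$ a period less than $k$.

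Thus $k|\mathcal B_\alpha|\le Q(L+k)\le2N$ for large $N$. Hence $\dim S_\alpha=|\mathcal B_\alpha|\le\delta N$.

*Step 2: a bound within each class.* Put $D_\pm=\frac12(D_0/\rho\pm D_1/\sigma)$. Then every polynomial satisfies
$$
f=f(0)+b_+D_+f+b_-D_-f. \tag{S6}
$$
For a word $\beta$ of length $j$, let $D_\beta=D_{\beta_j}\cdots D_{\beta_1}$. This operator sends $b_{\beta\beta'}$ to $b_{\beta'}$, and it annihilates the basis elements whose words do not begin with $\beta$.

The set $\mathcal B_\alpha$ is closed under taking prefixes. So for $f\in S_\alpha$, we have $D_\beta f=0$ unless $\beta\in\mathcal B_\alpha$. The span of all $D_\beta f$ is therefore a hereditary space of dimension at most $\delta N$ that contains $f$. Lemma 6 applies to each unit vector of $S_\alpha$, although $S_\alpha$ itself need not be hereditary.

By Lemmas 1 and 7,
$$
\|X|_{E_\tau}\|^2\le\kappa_\tau^{-1}\operatorname{tr}(XK_\tau X^\top)=\kappa_\tau^{-1}\langle|h_\tau|^2\rangle\le Ce^{3\varepsilon\tau}.
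$$
Since $S_\alpha\subset\bigoplus_{\tau\le L}E_\tau$, we obtain $\|X|_{S_\alpha}\|\le e^{2\varepsilon L}$ w.h.p.

Take a deterministic $e^{-7\varepsilon L}$-net of the unit sphere of $S_\alpha$, with at most $(3e^{7\varepsilon L})^{\delta N}$ points. By Lemma 6, the probability that some net point has $|Xf|\le2e^{-5\varepsilon L}$ is at most
$$
(3e^{7\varepsilon L})^{\delta N}\big(2e^{-5\varepsilon L}e^{\varepsilon(L+1)}\big)^{2\delta N}=\big(12e^{2\varepsilon-\varepsilon L}\big)^{\delta N}\longrightarrow0 .
$$
There are at most $2^m$ classes. Hence, w.h.p., for all $\alpha$,
$$
|Xf|\ge e^{-5\varepsilon L}|f|\qquad(f\in S_\alpha). \tag{S7}
$$

*Step 3: separating the classes.* Apply Lemma 3 to $F$. By (G2), its square Gaussian factor has $s(G)\ge N^{-2}$ w.h.p. Equation (S3) then gives
$$
\max\big(|f(0)|,\ |XD_+f|,\ |XD_-f|\big)\le CN^2|Xf|\qquad(f\in F).
$$
We may iterate this bound because $F$ is hereditary. Iterating (S6) gives
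$$
f=\sum_{|\alpha|<m}(D_\alpha f)(0)\,b_\alpha+\sum_{|\alpha|=m}b_\alpha D_\alpha f .
$$
In the second sum, $D_\alpha f\in S_\alpha$ if $\alpha$ is admissible, and $D_\alpha f=0$ otherwise. Left multiplication by $b_\alpha$ multiplies norms by $\gamma^{|\alpha|}\le1$. Using (S7), we obtain
$$
|f|\le2^{m+1}(CN^2)^me^{5\varepsilon L}|Xf| .
$$
Since $m$ is fixed and $\log N=o(L)$, the lemma follows. ∎

### C. Proof of Theorem 2

Insert Lemmas 7 and 8 into Lemma 2, with $\ell=L$ and $\kappa=c\gamma^{2L}e^{-\varepsilon L}$. W.h.p.,
$$
1-M_\tau\le Ce^{15\varepsilon L}\gamma^{2(L-\tau)}\quad(\tau<L),\qquad
M_\tau\le Ce^{15\varepsilon L}(\gamma e^\varepsilon)^{2(\tau-L)}\quad(\tau\ge L).
$$
Choose $\varepsilon$ small in terms of $\eta$ and $\gamma$, and sum the geometric series. ∎

## 6. I.i.d. noise

We prove Theorem 3. Put $\tau_*=\log N/(\chi\log\rho^{-2})$ and fix $\eta\in(0,1)$.

### A. Weights of the monomials

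Distinct products $v_I$ are orthogonal, so $K_\tau$ is diagonal. A monomial with $i$ letters $a_0$ and $j$ letters $a_1$ has weight $\rho^{2i}(\sigma^2\langle v^2\rangle)^j$. List all monomials as $e_1,e_2,\dots$, with weights $\pi_1\ge\pi_2\ge\cdots$. Then
$$
\Sigma=\sum_k\pi_kz_kz_k^\top,\qquad z_k=Xe_k .
$$

Regard $a_0e$ and $a_1e$ as the children of a monomial $e$. The first $k$ monomials form a rooted tree with $k+1$ children outside it. By the definition of $\chi$, the $\chi$th powers of the weights of these children sum to one. Each of these weights lies in $[\pi_*\pi_k,\pi_k]$, where $\pi_*=\min(\rho^2,\sigma^2\langle v^2\rangle)$. Hence
$$
ck^{-1/\chi}\le\pi_k\le Ck^{-1/\chi},\qquad\deg e_k\le C\log(k+1).
$$

### B. Lower bound

Lemma 1, with small $\varepsilon$, gives $|z_k|^2\le Ck^{(1/\chi-1)/2}$. Thus, for a large constant $a$,
$$
\sum_{k>N^a}\pi_k|z_k|^2\le N^{-1/\chi}.
$$

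Divide the list into consecutive groups of $n=\lfloor N/\log^4N\rfloor$ monomials. In each of the first $N^a$ groups, the degrees are $O(\log N)$. The monomials of such a group and their suffixes span a hereditary space of dimension $O(N/\log^3N)$.

Apply (S4), (G1) with $t=(\log N)^{-3/2}$, and a union bound. W.h.p., the singular values of $X$ on the span of each of these groups lie in $[1/2,2]$. Therefore
$$
\Big\|\sum_{k>n}\pi_kz_kz_k^\top\Big\|\le4\sum_{j\ge1}\pi_{jn}+N^{-1/\chi}\le Cn^{-1/\chi}.
$$

For $\tau\le(1-\eta)\tau_*$, the monomial $a_0^\tau$ belongs to the first group. Choose $y$ with $|y|\le2\rho^{-\tau}$ such that $y^\top X$ equals $\rho^{-\tau}$ on this monomial and zero on the rest of the group. By (S1),
$$
1-M_\tau\le\sum_{k>n}\pi_k(y^\top z_k)^2\le C\rho^{-2\tau}n^{-1/\chi}\le N^{-\eta/\chi+o(1)} .
$$

### C. Upper bound

Let $m=\lceil\log_2(2\log^4N)\rceil$ and $n_0=\lfloor3N/2^{m+1}\rfloor\le n$. Let $T_0$ be the set of the first $n_0$ monomials, and define
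$$
T_{i+1}=\{1\}\cup a_0T_i\cup a_1T_i .
$$
These sets increase and span hereditary spaces. Their sizes are $2^i(n_0+1)-1$, so $|T_{m-1}|/N\to3/4$ and $|T_m|/N\to3/2$.

By (G1), w.h.p. the Gaussian factors in Lemma 3 for $T_1,\dots,T_m$ all have $s(G)\ge1/10$. On the span of $T_0$, the singular values of $X$ are at least $1/2$. By (S3) and induction, they are at least $10^{-i}/2$ on the span of $T_i$, for $i<m$.

For $T_m$, the inequality $GRR^\top G^\top\succeq s(R)^2GG^\top$ gives $\sum_{e\in T_m}(Xe)(Xe)^\top\succeq\frac14 10^{-2m}I$. Every weight in $T_m$ is at least $\pi_*^m\pi_{n_0}$. Since $m=O(\log\log N)$,
$$
\Sigma\succeq N^{-1/\chi-o(1)}I .
$$

Finally, $\langle h_\tau\rangle=\rho^\tau A_0^\tau w$. Equation (S2) and Lemma 1 give $M_\tau\le C(\rho e^\varepsilon)^{2\tau}N^{1/\chi+o(1)}$. For small $\varepsilon$, the sum over $\tau\ge(1+\eta)\tau_*$ tends to zero. Together with the lower bound, this proves $M_{\rm sum}/\tau_*\to1$. ∎

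## 7. Noise models

The assumption on $\vartheta$ means that $\operatorname{dist}(j\vartheta,\mathbb Z)\ge cj^{-C}$ for all $j\ge1$.

**Sturmian noise and square wave.** Sturmian noise equals $1$ when the fractional part of $\vartheta t+\phi$ is less than $\vartheta$, and equals $-1$ otherwise. Its words of length $\tau$ correspond to $\tau+1$ arcs of phases [10]. For the square wave, $\tau$ distinct diameters divide the circle into $2\tau$ arcs with distinct sign patterns.

In both cases, the assumption on $\vartheta$ bounds the arc lengths below by $c\tau^{-C}$. This proves (ii) and (iii). For each $k\ge1$, we have $v_k\ne v_0$ on some arc of phases. Every sufficiently long orbit segment of an irrational rotation visits that arc, which proves (i).

**Rudin–Shapiro noise.** This is the unique stationary process on the orbit closure of the $\pm1$ Rudin–Shapiro sequence. The system is minimal and infinite, which gives (i). It has mean zero and $\langle v_0v_t\rangle=0$ for $t\ne0$ [17].

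Its complexity is $8\tau-8$ for $\tau\ge8$ [18], which gives (ii). As a coding of a primitive substitution, it is linearly recurrent [19]. Every admissible word of length $\tau$ therefore has frequency at least $c/\tau$, which gives (iii).

**Sinusoid.** Each $v_j$ is a linear form in $(\cos2\pi\phi,\sin2\pi\phi)$. Let $\phi_j$ be a zero of $v_j$. For a homogeneous form $g$ of degree $k<\tau$, Lagrange interpolation gives
$$
g(\phi)=\sum_{i=0}^kg(\phi_i)\prod_{\substack{0\le j\le k\\ j\ne i}}\frac{v_j(\phi)}{v_j(\phi_i)},\qquad|v_j(\phi_i)|=|\sin2\pi(j-i)\vartheta| .
$$
A theorem of Hardy and Littlewood [20] gives $\prod_{j=1}^k|\sin2\pi j\vartheta|\ge c^k$ for our frequencies. Hence $\cos2\pi k\phi$ and $\sin2\pi k\phi$, for $k<\tau$, are combinations of products of distinct $v_0,\dots,v_{\tau-1}$, with coefficient norm at most $C^\tau$.

The only product of degree $\tau$ is $v_0\cdots v_{\tau-1}$. It is bounded by one, and its highest harmonic has amplitude $2^{1-\tau}$. It follows that $p(\tau)=2\tau$ for $\tau\ge1$, and that every function of $L^2$ norm one in the span has a representation with coefficient norm at most $C^\tau$. The nonzero eigenvalues of $C_\tau$ are thus at least $C^{-2\tau}$, and Theorem 1 applies.

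**Noise with an i.i.d. term.** Suppose that $v$ is the sum of a stationary process and an independent i.i.d. process of variance $r>0$. The conditional variance of $v_0$ given its past is then at least $r$.

The conditional second-moment matrix of $(1,v_0)$ has determinant at least $r$ and trace at most $2$, so it is at least $(r/2)I$. Induction gives $C_\tau\succeq(r/2)^\tau I$. Hence $p(\tau)=2^\tau$, and Theorem 1 applies.
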